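# A short proof for the pricing problem under Monge property

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who prices $m$ items, available in unlimited supply, for $n$ buyers with individual demands. Each buyer chooses an item that maximizes benefit minus price, provided this difference is non-negative, and ties are resolved in the seller's favor. Günlük showed that dynamic programming maximizes revenue in $O(nm^2)$ time if the benefit matrix is non-negative and has the extended Monge property, that is, it is inverse Monge with non-increasing rows and columns.

We give a short proof of this theorem that uses no structural description of optimal solutions. Either the last buyer can be deleted, or every buyer can be charged for the last item and that item can be deleted. The resulting two-term recursion yields optimal prices in $O(nm)$ time under the same assumptions, with or without the requirement that all buyers are served.

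## 1 Introduction

In this paper, we revisit a product line pricing problem studied by Günlük [2]. A seller offers several substitutable items, such as different grades of one service, and posts a price for each. Every buyer represents a market segment of known size and selects at most one item. The seller wants prices that maximize revenue.

Formally, there are buyers $1,\ldots,n$ with demands $D_i>0$, items $1,\ldots,m$, and a benefit matrix $B\in R_+^{n\times m}$. Given prices $P\in R_+^m$, let

$$u_i=\max_j\,\{B_{i,j}-P_j\},$$

and call an item *best* for buyer $i$ if it attains this maximum. If $u_i\ge 0$, the buyer is *served* and pays, per unit of demand, the highest price among his best items. Otherwise he pays nothing. This is the tie-breaking rule of [2], as the best item with the highest price also has the highest benefit.

The revenue $R(B,P)$ is the demand-weighted sum of the payments. The *pricing problem* asks for a vector $P$ that attains

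$$z(B)=\sup_{P\ge 0}R(B,P).$$

In the *restricted pricing problem*, $P$ must serve all buyers, and we write $\bar z(B)$ for the corresponding supremum. If there are no buyers or no items, then $z(B)=0$. We also write $D(1,i)=D_1+\cdots+D_i$.

The pricing problem is APX-hard in general [3]; see [9] for formulations and heuristics. Under the extended Monge property, Günlük [2, Theorems 13 and 14] solves both versions in $O(nm^2)$ time with $O(nm)$ states. His proof shows that assignments have no crossings and that the prices of the chosen items are ordered. It then identifies the indifferent buyers in an optimal solution, eliminates the prices, and derives a recursion over assignments.

The shortest alternative that we know of is the standard argument from the theory of screening [6, 7, 8]. It has four steps:

1. Show that assignments are monotone.
2. Add up the constraints between neighboring buyers to bound the revenue of an assignment.
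3. Construct prices that attain this bound, and verify the constraints between non-neighboring buyers.
4. Optimize over monotone assignments.

The proof below needs none of these steps. It compares an instance directly with two smaller instances of the same problem. The only fact about buyer behavior that it draws from the Monge property is the one-line bound of Proposition 2. The proof is self-contained and gives a running time of $O(nm)$. We regard the improved running time as secondary, since the recursion of [2] can also be evaluated in $O(nm)$ time by keeping running maxima.

Two earlier ideas are close to ours. Viewing a product line as a base item followed by upgrades is the demand profile approach of Wilson [10] and the upgrades approach of Johnson and Myatt [5]; see [1, 11] for recent uses. Removing a row or a column at a corner of a Monge matrix is how the northwest corner rule analyzed by Hoffman [4] proceeds. Our contribution is to use the upgrade idea as an exact reduction between instances, which makes the structural analysis unnecessary.

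Section 2 states the assumptions and two of their consequences. Section 3 reduces the restricted problem to a pricing problem with one item fewer. Section 4 derives the algorithm for both problems.

## 2 Monge property and two basic observations

Following [2], we say that $B$ has the *extended Monge property* if the following hold for all buyers $i\le r$ and all items $j\le k$.

**Assumption 1.** $B_{i,j}-B_{i,k}\ \ge\ B_{r,j}-B_{r,k}$.

**Assumption 2.** $B_{i,j}\ \ge\ B_{i,k}$.

**Assumption 3.** $B_{i,j}\ \ge\ B_{r,j}$.

In [2] these are stated for adjacent indices, which is equivalent by summation. Throughout the paper, $B$ is non-negative and satisfies all three assumptions.

For $n,m\ge1$, we define the corner entry and two smaller matrices:

- $c=B_{n,m}$;
- $B^-$ is $B$ without its last row;
- $B'$ is the $n\times(m-1)$ matrix with entries $B'_{i,j}=B_{i,j}-B_{i,m}$.

The remaining buyers keep their demands. The entry $B'_{i,j}$ is the benefit of upgrading from item $m$ to item $j$.

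**Proposition 1** *The matrices $B^-$ and $B'$ are non-negative and have the extended Monge property.*

**Proof.** This is clear for $B^-$. The matrix $B'$ is non-negative by Assumption 2. It inherits Assumptions 1 and 2 because they involve only differences within rows. Assumption 3 for $B'$ is Assumption 1 for $B$ with $k=m$. ∎

The second observation holds for any price vector, optimal or not.

**Proposition 2** *If $P$ serves buyer $n$, then $u_i\ge B_{i,m}-c\ge 0$ for every buyer $i$. In particular, $P$ serves all buyers.*

**Proof.** Let buyer $n$ purchase item $j$, so that $P_j\le B_{n,j}$. By Assumptions 1 and 3,

$$u_i\ \ge\ B_{i,j}-P_j\ \ge\ B_{i,j}-B_{n,j}\ \ge\ B_{i,m}-B_{n,m}\ \ge\ 0. \qquad ∎$$

## 3 A reduction for the restricted pricing problem

We next show that serving all buyers amounts to charging everyone $c$ for item $m$ and then pricing the upgrades. In the upgrade problem, keeping item $m$ plays the role of not purchasing.

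**Proposition 3** *For $n,m\ge 1$,*

$$\bar z(B)=D(1,n)\,c+z(B').$$

*Furthermore, if $Q$ is optimal for $B'$, then $(Q_1+c,\ldots,Q_{m-1}+c,\,c)$ is optimal for the restricted problem on $B$.*

**Proof.** Take any $Q\in R_+^{m-1}$ and let $P=(Q_1+c,\ldots,Q_{m-1}+c,\,c)$. Item $m$ gives buyer $i$ the utility $B_{i,m}-c\ge0$, so every buyer is served and pays at least $c$. The utility of an item $j<m$ exceeds that of item $m$ by exactly $B'_{i,j}-Q_j$. Hence, if buyer $i$ purchases item $a$ under $(B',Q)$, then $a$ is also a best item under $(B,P)$, and he pays at least $Q_a+c$. Therefore,

$$R(B,P)\ \ge\ D(1,n)\,c+R(B',Q). \tag{1}$$

Conversely, take any $P\in R_+^m$ that serves all buyers and let $Q_j=\max\{P_j-c,\,0\}$ for $j<m$. Consider a buyer $i$ who, under $(B,P)$, purchases an item $a$ with $P_a>c$. Proposition 2 gives $B_{i,a}-P_a\ge B_{i,m}-c$, so $a\ne m$. For all $j<m$,

$$B'_{i,j}-Q_j\ \le\ (B_{i,j}-P_j)-(B_{i,m}-c)\ \le\ u_i-(B_{i,m}-c),$$

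with equality throughout for $j=a$. The right-hand side is non-negative by Proposition 2. Thus, under $(B',Q)$, buyer $i$ is served, has $a$ as a best item, and pays at least $Q_a=P_a-c$. All other buyers pay at most $c$ under $(B,P)$. Therefore,

$$R(B,P)\ \le\ D(1,n)\,c+R(B',Q). \tag{2}$$

Taking suprema in (1) and (2) gives the identity, and (1) then gives the second claim. ∎

## 4 A DP algorithm for both pricing problems

To remove the requirement that all buyers are served, it suffices to look at the last buyer.

**Proposition 4** *For $n,m\ge1$,*

$$z(B)=\max\big\{\,z(B^-),\ D(1,n)\,c+z(B')\,\big\}.$$

**Proof.** Payments are non-negative, so $R(B,P)\ge R(B^-,P)$ for every $P$. Hence $z(B)\ge z(B^-)$, and clearly $z(B)\ge\bar z(B)$. If $P$ does not serve buyer $n$, then $R(B,P)=R(B^-,P)\le z(B^-)$. If it does, then $R(B,P)\le\bar z(B)$ by Proposition 2. Thus $z(B)=\max\{z(B^-),\bar z(B)\}$, and Proposition 3 applies. ∎

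Repeated use of this identity produces only $O(nm)$ different matrices. Set $B_{r,m+1}=0$ for all $r$. Let $B(i,j)$ be the $i\times j$ matrix with entries

$$B_{r,s}-B_{r,j+1},\qquad r\le i,\ s\le j,$$

and let $z(i,j)=z(B(i,j))$. Then $B(n,m)=B$, and for $i,j\ge 1$,

$$B(i,j)^-=B(i-1,j),\qquad B(i,j)'=B(i,j-1).$$

By Proposition 1, all these matrices satisfy our assumptions. As the corner entry of $B(i,j)$ is $B_{i,j}-B_{i,j+1}$, Proposition 4 reads

$$z(i,j)=\max\big\{\,z(i-1,j),\ \ z(i,j-1)+D(1,i)\,(B_{i,j}-B_{i,j+1})\,\big\}, \tag{3}$$

with $z(i,0)=z(0,j)=0$. This leads to the following algorithm.

**Algorithm 1**

---

1. Compute $D(1,i)$ for all $i$, and then $z(i,j)$ by (3) for $i=1,\ldots,n$ and $j=1,\ldots,m$.
2. Set $i=n$ and $P_{m+1}=0$.
3. For $j=m$ down to $1$:
   - (a) while $i>1$ and $z(i,j)=z(i-1,j)$, decrease $i$ by one;
   - (b) set $P_j=P_{j+1}+B_{i,j}-B_{i,j+1}$.
4. Return $(P_1,\ldots,P_m)$.

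---

**Theorem 5** *If buyer benefits are non-negative and have the extended Monge property, then Algorithm 1 solves the pricing problem with $O(nm)$ arithmetic operations and $O(nm)$ states. If step 3(a) is skipped for $j=m$, it solves the restricted pricing problem within the same bounds.*

**Proof.** Each value $z(i,j)$ takes constant time, and step 3 takes $O(n+m)$ time. It remains to check the prices.

Step 3(a) moves from state $(i,j)$ to $(i-1,j)$ only if the first term attains the maximum in (3). In that case an optimal vector for $B(i-1,j)$ is also optimal for $B(i,j)$, as the additional buyer pays a non-negative amount.

Step 3(b) moves from $(i,j)$ to $(i,j-1)$ only if the second term attains the maximum; for $i=1$ it always does, as $z(0,j)=0$. In that case, by Proposition 3, an optimal vector for $B(i,j-1)$ becomes optimal for $B(i,j)$ when we append a zero and add $B_{i,j}-B_{i,j+1}$ to every entry.

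Apply these two rules to the visited states in reverse order, starting from the empty vector at $j=0$. The result is an optimal vector for $B$, and it is the vector returned by the algorithm.

If step 3(a) is skipped for $j=m$, the same argument gives an optimal vector for $B(n,m-1)=B'$. Proposition 3 then shows that the returned vector is optimal for the restricted problem. In both cases, the purchases of all buyers can be read off from $P$ in $O(nm)$ time. ∎

Theorem 5 contains Theorems 13 and 14 of [2]. Finally, we note that unrolling (3) gives

$$z(B)=\max_{1\le t_1\le\cdots\le t_m\le n}\ \sum_{j=1}^m D(1,t_j)\,(B_{t_j,j}-B_{t_j,j+1}).$$

This is the familiar expression of revenue through ordered marginal buyers (compare [2, Section 3] and [5]). Earlier proofs establish such an expression in order to obtain an algorithm, whereas here it follows from the recursion.
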